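# What Model Fragmentation Buys: Tight Rates for Delay-Free Decentralized SGD with $K$ Fragments

Claude

*Autonomous unpublished manuscript*

## Abstract

Nodes in decentralized learning can cut their models into $K$ fragments and gossip each fragment with different peers, without transmitting more parameters. This helps in experiments, yet the rates proved for DivShare and its successor, Mosaic Learning, do not depend on $K$. We determine the dependence for smooth non-convex losses and heterogeneous data, assuming one local SGD step per round, a constant step size and no message delay.

The answer is governed by $\theta=1/K+\mu$, where the *coherence* $\mu\le1$ compares the curvature along a single parameter with the largest curvature. When DivShare sends each fragment to $J$ peers, its random routing costs only as much as whole-model routing to $J/\theta$ peers. Our upper bound allows stragglers that drop fragments, in which case the target is the bandwidth-weighted loss. For $n$ nodes of equal bandwidth, $1\le J\le(n-1)/2$ and large dimension $d$, we match every term with a lower bound. In that setting, with exact gradients and a small target error, fragmentation divides the worst-case number of rounds by $\Theta(\min\{K,1/\mu\})$.

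We also introduce ShiftShare. For $J\ge2$, $KJ\le n$ and large $d$, it is optimal up to a constant among doubly stochastic rules with $K$ random fragments and $J$ terms per average. With fresh random rotations, our upper bounds need only Hessians of effective rank $r$, and hold with $\mu=4(r+n)/d$ whenever this is at most one.

## 1 Introduction

In decentralized learning (DL), nodes train a common model while keeping their data local and using no server [4]. Each round consists of local training followed by averaging with a few peers. Hearing from more peers speeds up convergence, particularly on heterogeneous data, but every additional peer costs one more model transfer.

Model fragmentation promises to avoid this cost. In DivShare, proposed by Biswas et al. [1], a node splits its model into $K$ random fragments and routes each to its own random recipients. The design targets communication stragglers, but the experiments show gains even when no node is slow. Mosaic Learning [2] reports up to 12 percentage points of additional node-level accuracy from fragmentation alone.

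The accompanying theory does not account for these gains. The rate in [1] does not involve the number of fragments, and the general rate in [2] equals that of whole-model gossip. There is a structural obstacle. The matrix that mixes any single parameter has the same distribution for every $K$. Standard proofs track the consensus distance, which is a sum over parameters, so its one-round contraction cannot depend on $K$.

We instead track the part of the disagreement that the loss can detect. Given the routes, a fragmented round equals a whole-model round on a graph up to $K$ times denser, plus an error with independent coordinates. This error can be large in norm. It nevertheless has little effect on gradients when no single parameter carries much of the curvature.

**Contributions.** All results concern the delay-free, single-step model of Sec. 2.2.

1. We prove a non-convex rate for DivShare that improves with $K$ until $K\approx1/\mu$ (Theorem 1). Senders may have arbitrary delivery probabilities that sum to at least one. The objective weights each node in proportion to its delivery probability.
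2. For equal probabilities of at most $1/2$ and large dimension, we show that every term of this rate is tight (Theorem 2). One instance serves for all $K$, and its consensus distance has the same order for all $K$.
3. We introduce ShiftShare and prove a matching lower bound for all doubly stochastic rules with the same parameters (Theorem 3). If $\mu\le1/K$ and $KJ\le n/2$, then $K$ fragments are worth a $K$-fold increase in degree.
4. We extend the upper bounds to a fixed partition under a matrix bound on the Hessians, and to randomly rotated fragments under an effective-rank bound (Theorem 4).

## 2 Background and preliminaries

### 2.1 Whole-model and fragmented gossip

Epidemic Learning [3] sends whole models to $J$ random peers per round. Let $L$ be the smoothness, $\Delta$ the initial suboptimality, $\sigma^2$ the gradient variance and $\zeta^2$ the heterogeneity. Its uncoordinated version reaches a mean squared gradient norm of $\varepsilon^2$ within

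$$
O\left(L\Delta\left[\frac{\sigma^2+\zeta^2}{n\varepsilon^4}+\frac{\sigma+\zeta}{\sqrt J\,\varepsilon^3}+\frac1{\varepsilon^2}\right]\right) \tag{1}
$$

rounds. Its doubly stochastic version removes $\zeta^2$ from the first term. Mosaic Learning [2] recovers the Epidemic Learning guarantee for every $K$. These are our baselines.

### 2.2 System model

There are $n\ge3$ nodes, any two of which can communicate. All start from the same point $x^0\in\mathbb R^d$ and take one stochastic gradient step per round, with a constant step size $\eta$. A fragment either arrives in the round in which it was produced or is discarded. Discarding models a straggler that flushes its send queue.

We count transmitted parameters and ignore per-message overhead. A *random labelling* assigns each parameter $\iota\in[d]$ an independent uniform label in $[K]$. The parameters with label $k$ form fragment $k$, so $K$ corresponds to $1/\Omega$ in [1].

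## 3 Design of fragmented gossip

### 3.1 Fragmentation in a nutshell

A round uses two sources of randomness. The *routing* $S$ determines which fragments go where, and the labels determine which parameters they contain. Let $W_\iota$ be the row-stochastic matrix applied to parameter $\iota$. Given $S$, the matrices $W_1,\dots,W_d$ are independent and identically distributed.

Write $W$ for one of them and set $\overline W=\mathbb E[W\mid S]$. If the nodes hold $z_1,\dots,z_n$ before mixing, node $i$ then holds

$$
\sum_j\overline W_{ij}z_j+\nu_i, \tag{2}
$$

where, conditionally on $S$ and the $z_j$, the vector $\nu_i$ has independent mean-zero coordinates. The network pays for the sparse matrix $W$. We will show that, when $\mu$ is small, the gradients mostly respond to the denser matrix $\overline W$.

### 3.2 Problem formulation

Node $i$ has a loss $f_i$ and a weight $\pi_i>0$, with $\sum_i\pi_i=1$. The objective is $F=\sum_i\pi_if_i$. With $g_i^t$ a stochastic gradient of $f_i$ at $x_i^t$, round $t$ performs

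$$
z_i^t=x_i^t-\eta g_i^t,\qquad x_{i,\iota}^{t+1}=\sum_j(W_\iota^t)_{ij}\,z_{j,\iota}^t.
$$

As in [2, 3], we evaluate the models that the nodes actually hold:

$$
\mathcal E_T=\frac1T\sum_{t=0}^{T-1}\sum_i\pi_i\,\mathbb E\|\nabla F(x_i^t)\|^2.
$$

### 3.3 The algorithms

Both algorithms draw fresh randomness in every round.

**DivShare.** We use the independent-delivery model of [1, Sec. 4], with sender-dependent probabilities $p_j\in(0,1]$.

1. Each node $j$ draws its own random labelling.
2. Each fragment of node $j$ reaches each other node independently with probability $p_j$.
3. For each parameter, a node takes the uniform average of its own value and all values received.

Set

$$
P=\sum_jp_j,\qquad \pi_j=\frac{p_j}{P},\qquad n_{\rm eff}=\frac1{\max_j\pi_j}.
$$

Without stragglers, $p_j=J/(n-1)$, so $\pi$ is uniform, $n_{\rm eff}=n$ and $J\le P\le3J/2$. The expected traffic does not depend on $K$. The case $K=1$ is whole-model gossip.

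**ShiftShare.** Let $J\ge2$ be an integer with $KJ\le n$, and let $\pi$ be uniform. The nodes are indexed by $\mathbb Z_n$ and share their randomness.

1. Draw one random labelling for all nodes.
2. Draw $KJ$ shifts $\tau_{k,l}\in\mathbb Z_n$, for $k\in[K]$ and $l\in[J]$, uniformly without replacement.
3. Node $i$ replaces its fragment $k$ by the mean of that fragment at nodes $i+\tau_{k,1},\dots,i+\tau_{k,J}$.

Each node sends and receives at most $Jd$ parameters, and its own value gets no special weight.

**Competing rules.** A *$(K,J)$-rule* specifies, in each round, $K$ nonnegative doubly stochastic matrices with at most $J$ nonzero entries per row, including the diagonal. A fresh common random labelling selects the matrix for each parameter. The sequence of matrices may be random and tailored to the losses, but must be independent of the labels and the gradient noise. ShiftShare is a $(K,J)$-rule. The $(1,J)$-rules are decentralized SGD on time-varying topologies.

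## 4 Convergence analysis

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm, $e_\iota$ for a standard basis vector, and $c,C$ for positive absolute constants. For $X=(x_i)_i$, let $\bar x=\sum_i\pi_ix_i$. The *consensus distance* is $V(X)=\sum_i\pi_i\|x_i-\bar x\|^2$, and we use the same notation for scalars $x_i$. On $\mathbb R^n$, let $\langle y,z\rangle_\pi=\sum_i\pi_iy_iz_i$, with norm $\|\cdot\|_\pi$.

**Assumption 1 (Objective).** Each $f_i$ is $L$-smooth, and $F(x^0)-\inf F\le\Delta$.

**Assumption 2 (Gradients).** Given the past, the stochastic gradients are independent across nodes and unbiased, with variance at most $\sigma^2$.

**Assumption 3 (Heterogeneity).** For all $x$, $\sum_i\pi_i\|\nabla f_i(x)-\nabla F(x)\|^2\le\zeta^2$.

**Assumption 4 (Coherence).** There is $\mu\in(0,1]$ such that, for all $i,x,\iota$ and $s\in\mathbb R$,

$$
|\partial_\iota f_i(x+se_\iota)-\partial_\iota f_i(x)|\le\mu L|s|,\qquad
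\|\nabla f_i(x+se_\iota)-\nabla f_i(x)\|\le\sqrt\mu\,L|s|.
$$

*Remark 1.* Assumption 1 implies Assumption 4 with $\mu=1$. For convex losses, it suffices that $\mu L$ bounds the usual coordinate-wise smoothness constants. The sharp directions may vary with the point and with the node. Appendix D gives examples with $\mu=O(1/d)$.

Throughout, $\theta=1/K+\mu$.

**Theorem 1 (Convergence of DivShare).** *Suppose that Assumptions 1–4 hold and $P\ge1$. For every $\varepsilon>0$, there is a step size $\eta\le1/(10L)$ for which DivShare has $\mathcal E_T\le\varepsilon^2$ whenever $T\ge C\Phi_K$, where*

$$
\Phi_K=L\Delta\left[\frac{\sigma^2+\theta\zeta^2/P}{n_{\rm eff}\,\varepsilon^4}
+\frac{\sigma+\zeta}{\varepsilon^3}\sqrt{\frac\theta P+\frac1{P^2}}
+\frac1{\varepsilon^2}\right].
$$

The proof is in Appendix A.

*Remark 2.* If half the nodes have $p_j=J/(n-1)$ and the others are slower, then $P\ge J/2$ and $n_{\rm eff}\ge n/2$, however slow the others are. However, the objective weights node $j$ by $p_j/P$ for every $K$. In this model, fragmentation reduces fluctuations but does not remove the bias toward fast nodes. Dividing $f_j$ by $n\pi_j$ restores the uniform objective, provided the rescaled losses satisfy the assumptions.

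**Theorem 2 (Tightness).** *Let $\pi$ be uniform, $d\ge(n+1)\lceil1/\mu\rceil$ and $\varepsilon^2\le L\Delta/32$. There is a convex quadratic instance satisfying Assumptions 1–4 on which DivShare, with any $K$ and $p_j=J/(n-1)$ for any $1\le J\le(n-1)/2$, has the following properties.*

*(a) For every $\eta\in(0,1/L]$, the inequality $\mathcal E_T\le\varepsilon^2$ implies $T\ge c\Phi_K$.*

*(b) For $\eta\le1/(10L)$ and $t\ge1$, we have $\mathbb EV(X^t)=\Theta\big(\eta^2(\sigma+\zeta)^2/J\big)$.*

The proof is in Appendix B.

*Remark 3.* As $\varepsilon\to0$, the speedup of $K$ fragments over whole models, each with its best step size in $(0,1/L]$, is therefore of order

$$
\frac{\sigma^2+\zeta^2/J}{\sigma^2+\theta\zeta^2/J}. \tag{3}
$$

For $\sigma=0<\zeta$, this is $\Theta(\min\{K,1/\mu\})$.

Two terms in $\Phi_K$ come from the design of DivShare. The $\zeta^2/\varepsilon^4$ term arises because mixing moves the network average. The $1/P^2$ term arises because a node includes its own value in every fragment. ShiftShare removes both. Define

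$$
\varphi(s)=\frac{\max\{n-s,0\}}{s(n-1)},\qquad
\gamma_*=\varphi(KJ)+\mu\varphi(J),\qquad
\Psi_K=L\Delta\left[\frac{\sigma^2}{n\varepsilon^4}+\frac{(\sigma+\zeta)\sqrt{\gamma_*}}{\varepsilon^3}+\frac1{\varepsilon^2}\right].
$$

**Theorem 3 (Optimality of ShiftShare).** *Let $\pi$ be uniform.*

*(a) Under Assumptions 1–4, with $J\ge2$ and $KJ\le n$, there is a step size $\eta\le1/(10L)$ for which ShiftShare has $\mathcal E_T\le\varepsilon^2$ whenever $T\ge C\Psi_K$.*

*(b) Let $d$ and $\varepsilon$ be as in Theorem 2. On the instance of that theorem, for all integers $K,J\ge1$, every $(K,J)$-rule with $\eta\in(0,1/L]$ needs $T\ge c\Psi_K$ to achieve $\mathcal E_T\le\varepsilon^2$.*

The two parts are proved in Appendices A and B.

*Remark 4.* If $\mu\le1/K$ and $KJ\le n/2$, then $\gamma_*=\Theta(1/(KJ))$. A whole-model rule needs degree $\Omega(KJ)$ to match the resulting middle term, whatever its topology.

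If $J$ divides $n$, then $\varphi(KJ)$ vanishes at $K=n/J$, and no rule gains more than a constant factor from further fragments. If also $\mu(\sigma+\zeta)^2\le J\sigma^2/n$, the other two terms dominate the middle one for every $\varepsilon$. ShiftShare then has the rate of centralized mini-batch SGD, even with $J=2$.

**Theorem 4 (Other ways to fragment).** *Suppose that Assumptions 1–3 hold and the losses are twice continuously differentiable.*

*(a) Fixed partition. Suppose that $-M_i\preceq\nabla^2f_i(x)\preceq M_i$ for all $x$, where $\|M_i\|\le L$ and every diagonal entry of $M_i$ is at most $\mu L$. Draw one random labelling and use it at all nodes in all rounds. With probability at least $1-\delta$ over this labelling, Theorem 1 holds with $\theta$ replaced by*

$$
\theta'=\min\{1,\ 6/K+\mu\log_2(ndK/\delta)\}.
$$

*(b) Random basis. Suppose that the nuclear norm of $\nabla^2f_i(x)$ is at most $rL$ for all $i$ and $x$, and that $d\ge4(r+n)$. In each round, fragment the models in a fresh, shared, uniformly random orthonormal basis. Then Theorems 1 and 3(a) hold with $\mu=4(r+n)/d$, without Assumption 4.*

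The proof is in Appendix C.

## 5 Comparison with reported experiments

We ran no experiments. Those in [1, 2] go beyond our system model, and we have not verified our assumptions for their losses. The comparison is therefore qualitative.

**Effect of data heterogeneity.** The speedup in [1, Sec. 5.3] grows with heterogeneity, and [2] finds parity with whole-model gossip on identically distributed data. The ratio (3) behaves in the same way when $\theta<1$.

**Consensus distance.** In [2], node accuracy on CIFAR improves with $K$ although the consensus distance does not decrease. Theorems 1 and 2 show that faster convergence without closer consensus already occurs for quadratics.

**Limits of fragmentation.** The best setting in [1] is $K\approx n/J$, which is the saturation point in Theorem 3. For DivShare itself, the middle term of $\Phi_K$ saturates by $K\approx J$. With $n=60$ and $J=6$, those experiments cannot separate the two thresholds.

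## 6 Related work

**Fragmented gossip.** Segmented model exchange goes back at least to Hu et al. [6]. The closest works are DivShare [1] and Mosaic Learning [2]. The latter proposes parameter correlations as the source of the gain. It derives the consensus recursion for identical quadratic losses and gives numerical evidence that contraction improves with $K$. We obtain explicit rates with matching lower bounds, and our upper bounds cover heterogeneous non-convex losses.

**Topologies.** MATCHA [8] samples sparse parts of a graph over time, whereas (2) samples them over parameters. The use of random cyclic shifts comes from Song et al. [7]. Our descent argument, and the use of quadratics to bound the step size from both sides, follow standard practice [5]. The weighted objective in Remark 2 is a form of the objective inconsistency studied in [15].

**Sparsification and curvature.** The two constants in Assumption 4 come from coordinate descent [9, 10], where expressions like $1/K+\mu$ describe the smoothness of a random block [11]. The idea that compression noise should be measured against curvature appears in [12, 13], and [14] relates worker disagreement to sharp directions. We apply this idea to errors in the points where gradients are evaluated. Such errors bias the gradient of a non-quadratic loss. Lemma 5 bounds that bias without third derivatives or a fixed sharp subspace.

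## 7 Final remarks

In our model, fragmentation multiplies the errors caused by random routing by $1/K+\mu$. The gain can be large when curvature is spread over many parameters. For DivShare in the regime of Theorem 2, it is only a constant factor in the worst case when $\mu=1$.

**Delays and local steps.** We do not analyze stale fragments, slow receivers or several local steps per round. Unlike the analysis in [1], ours does not cover delayed communication.

**Scope of optimality.** The lower bounds concern the iteration of Sec. 3.2, constant step sizes up to $1/L$, and the time-averaged error of the local models. They do not apply to multi-hop all-reduce [16] or to gradient tracking with repeated gossip [17]. We also do not charge for the computation of the rotations in Theorem 4(b).

## References

[1] S. Biswas, A.-M. Kermarrec, A. Marouani, R. Pires, R. Sharma, M. de Vos. Boosting asynchronous decentralized learning with model fragmentation. WWW, 2025.

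[2] S. Biswas et al. Mosaic Learning: A framework for decentralized learning with model fragmentation. arXiv:2602.04352, 2026.

[3] M. de Vos, S. Farhadkhani, R. Guerraoui, A.-M. Kermarrec, R. Pires, R. Sharma. Epidemic Learning: Boosting decentralized learning with randomized communication. NeurIPS, 2023.

[4] X. Lian et al. Can decentralized algorithms outperform centralized algorithms? NeurIPS, 2017.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, S. Stich. A unified theory of decentralized SGD with changing topology and local updates. ICML, 2020.

[6] C. Hu, J. Jiang, Z. Wang. Decentralized federated learning: A segmented gossip approach. arXiv, 2019.

[7] Z. Song et al. Communication-efficient topologies for decentralized learning with $O(1)$ consensus rate. NeurIPS, 2022.

[8] J. Wang, A. Sahu, Z. Yang, G. Joshi, S. Kar. MATCHA: Speeding up decentralized SGD via matching decomposition sampling. arXiv, 2019.

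[9] Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. SIAM J. Optim., 2012.

[10] J. Liu, S. Wright, C. Ré, V. Bittorf, S. Sridhar. An asynchronous parallel stochastic coordinate descent algorithm. JMLR, 2015.

[11] Z. Qu, P. Richtárik. Coordinate descent with arbitrary sampling II: Expected separable overapproximation. Optim. Methods Softw., 2016.

[12] M. Safaryan, F. Hanzely, P. Richtárik. Smoothness matrices beat smoothness constants. NeurIPS, 2021.

[13] P. Yue et al. CORE: Common random reconstruction for distributed optimization with provable low communication complexity. arXiv, 2023.

[14] T. Dimlioglu, K. Topollai, A. Choromanska. Worker disagreement reveals sharp directions in Local SGD. arXiv:2605.27739, 2026.

[15] J. Wang, Q. Liu, H. Liang, G. Joshi, H. V. Poor. Tackling the objective inconsistency problem in heterogeneous federated optimization. NeurIPS, 2020.

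[16] P. Patarasuk, X. Yuan. Bandwidth optimal all-reduce algorithms for clusters of workstations. J. Parallel Distrib. Comput., 2009.

[17] Y. Lu, C. De Sa. Optimal complexity in decentralized training. ICML, 2021.

[18] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.

## A Proofs of Theorem 1 and Theorem 3(a)

We first treat the two parts of (2), and then derive a rate for a general mixing rule.

**Lemma 5 (Independent errors).** *Let $f$ be $L$-smooth and satisfy the inequalities of Assumption 4. Let $\nu$ have independent mean-zero coordinates, with $s^2=\mathbb E\|\nu\|^2<\infty$. For every $y$,*

$$
|\mathbb Ef(y+\nu)-f(y)|\le\tfrac12\mu Ls^2,\qquad
\mathbb E\|\nabla f(y+\nu)-\nabla f(y)\|^2\le5\mu L^2s^2. \tag{4}
$$

*Proof.* Add the coordinates of $\nu$ one at a time. If $y'$ is the point reached before adding coordinate $\iota$, then

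$$
|f(y'+\nu_\iota e_\iota)-f(y')-\nu_\iota\partial_\iota f(y')|\le\tfrac12\mu L\nu_\iota^2.
$$

The linear term has mean zero because $y'$ is independent of $\nu_\iota$. Summing proves the first inequality.

Next, set $h(y)=\mathbb Ef(y+\nu)-f(y)$. This function is $2L$-smooth, and $|h|\le\mu Ls^2/2$ everywhere. A gradient step of size $1/(2L)$ lowers it by at least $\|\nabla h\|^2/(4L)$. As in Landau's interpolation inequality, it follows that

$$
\|\mathbb E\nabla f(y+\nu)-\nabla f(y)\|^2=\|\nabla h(y)\|^2\le4L\big(h(y)-\inf h\big)\le4\mu L^2s^2.
$$

The Efron–Stein inequality [18, Theorem 3.1] bounds a variance by half the sum of the expected squared changes caused by resampling one coordinate. Apply it to each component of $\nabla f(y+\nu)$. With $\nu'$ an independent copy of $\nu$, the total variance is at most

$$
\tfrac12\sum_\iota\mu L^2\,\mathbb E(\nu_\iota-\nu'_\iota)^2=\mu L^2s^2.
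$$

Adding the squared bias and the variance proves the second inequality. ∎

**Lemma 6 (Averaging over labels).** *Let $U=h(A_1,\dots,A_N)$ be a bounded function of independent variables. Take $K$ independent copies $A_{j1},\dots,A_{jK}$ of each variable, and let $\overline U$ be the average of $h(A_{1\ell_1},\dots,A_{N\ell_N})$ over $\ell\in[K]^N$. Then*

$$
\frac1K\sum_j\operatorname{Var}\big(\mathbb E[U\mid A_j]\big)\le\operatorname{Var}\overline U\le\frac1K\operatorname{Var}U.
$$

*Proof.* Write the Hoeffding decomposition $h=\sum_{I\subseteq[N]}h_I$, where $h_I$ depends only on the variables in $I$ and has mean zero in each of them. Evaluations of these components on different sets of copies are orthogonal. In $\overline U$, the component $h_I$ is averaged over $K^{|I|}$ such sets. Hence

$$
\operatorname{Var}\overline U=\sum_{I\ne\emptyset}K^{-|I|}\,\mathbb Eh_I^2.
$$

For the upper bound, use $K^{-|I|}\le1/K$. For the lower bound, keep only the singletons. ∎

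**Proposition 7 (General rate).** *Suppose that Assumptions 1–4 hold, that each round mixes as in Sec. 3.1 with fresh randomness, and that $\pi^\top\mathbb EW=\pi^\top$. Suppose that all $z\in\mathbb R^n$ with $\pi^\top z=0$ and $\|z\|_\pi=1$ satisfy*

$$
\mathbb E\|Wz\|_\pi^2\le\rho\le\tfrac23,\quad
\mathbb E\|\overline Wz\|_\pi^2\le\bar\rho,\quad
\mathbb E(\pi^\top Wz)^2\le w,\quad
\mathbb E(\pi^\top\overline Wz)^2\le\bar w.
$$

*Set $\gamma=\bar\rho+\mu\rho$, $\omega=\bar w+\mu w$ and $\Lambda=\sigma^2\max_i\pi_i+\omega(\sigma+\zeta)^2$. For a suitable $\eta\le1/(10L)$, we have $\mathcal E_T\le\varepsilon^2$ whenever*

$$
T\ge CL\Delta\left[\frac{\Lambda}{\varepsilon^4}+\frac{(\sigma+\zeta)\sqrt\gamma}{\varepsilon^3}+\frac1{\varepsilon^2}\right].
$$

*Proof.* **Consensus distance.** Let $v_t=\mathbb EV(Z^t)$ and $v_{-1}=0$. Applying the first hypothesis to each centered parameter gives $\mathbb EV(X^t)\le\rho v_{t-1}$.

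Split $g_i^t$ into $\nabla f_i(\bar x^t)$, the difference $\nabla f_i(x_i^t)-\nabla f_i(\bar x^t)$, and the noise. Since $(\mathbb EV)^{1/2}$ is a seminorm,

$$
\sqrt{v_t}\le(1+\eta L)\sqrt{\rho v_{t-1}}+\eta(\sigma+\zeta).
$$

As $1.1\sqrt{2/3}<0.9$, induction yields

$$
v_t\le v:=100\eta^2(\sigma+\zeta)^2. \tag{5}
$$

**Gradient disagreement.** Write (2) as $x_i^{t+1}=y_i+\nu_i$, so that $\bar x^{t+1}=\bar y+\bar\nu$. Given $(Z^t,S)$, each $\nu_i$ and also $\bar\nu$ has independent mean-zero coordinates. A conditional variance is at most the second moment about $\bar z^t$. The hypotheses therefore give

$$
\sum_i\pi_i\mathbb E\|y_i-\bar z^t\|^2\le\bar\rho v,\qquad
\sum_i\pi_i\mathbb E\|\nu_i\|^2\le\rho v,
$$

and, together with Jensen's inequality,

$$
\mathbb E\|\bar y-\bar z^t\|^2\le\min\{\bar w,\bar\rho\}\,v,\qquad
\mathbb E\|\bar\nu\|^2\le\min\{w,\rho\}\,v.
$$

Take either $\psi_i=f_i$ for all $i$ or $\psi_i=F$ for all $i$. The function $F$ inherits smoothness and Assumption 4 by averaging. Smoothness and Lemma 5 give

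$$
\sum_i\pi_i\mathbb E\|\nabla\psi_i(x_i^{t+1})-\nabla\psi_i(\bar z^t)\|^2\le(2\bar\rho+10\mu\rho)L^2v\le10\gamma L^2v.
$$

The same bound holds with $\bar x^{t+1}$ in place of $x_i^{t+1}$. All nodes agree at time zero, so for every $t\ge0$,

$$
\sum_i\pi_i\mathbb E\|\nabla\psi_i(x_i^t)-\nabla\psi_i(\bar x^t)\|^2\le40\gamma L^2v. \tag{6}
$$

**Descent.** Let $g=\sum_i\pi_i\nabla f_i(x_i^t)$. Smoothness, the identity $2\langle a,g\rangle=\|a\|^2+\|g\|^2-\|a-g\|^2$ and $\eta\le1/L$ imply

$$
\mathbb EF(\bar z^t)\le\mathbb EF(\bar x^t)-\frac\eta2\mathbb E\|\nabla F(\bar x^t)\|^2+\frac\eta2\mathbb E\|g-\nabla F(\bar x^t)\|^2+\frac{L\eta^2\sigma^2}2\max_i\pi_i.
$$

By Jensen's inequality and (6), $\mathbb E\|g-\nabla F(\bar x^t)\|^2\le40\gamma L^2v$. For the mixing step, we have $\mathbb E[\bar y\mid Z^t]=\bar z^t$. Lemma 5 and smoothness then give

$$
\mathbb EF(\bar x^{t+1})\le\mathbb EF(\bar y)+\tfrac12\mu Lwv\le\mathbb EF(\bar z^t)+\tfrac12L\omega v.
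$$

Sum these inequalities over $t$, and use (6) with $\psi_i=F$ to pass to the local models. We obtain

$$
\mathcal E_T\le\frac{4\Delta}{\eta T}+200L\eta\Lambda+16000\,\gamma L^2\eta^2(\sigma+\zeta)^2.
$$

Choose

$$
\eta=\frac cL\min\left\{1,\ \frac{\varepsilon^2}{\Lambda},\ \frac{\varepsilon}{(\sigma+\zeta)\sqrt\gamma}\right\},
$$

with $c\le1/10$ small enough that the last two terms sum to at most $\varepsilon^2/2$. Then $T\ge8\Delta/(\eta\varepsilon^2)$ suffices. ∎

**Proof of Theorem 1.** Let $B=\mathbb EW$. Let $\mathcal A\subseteq[n]$ contain each $j$ independently with probability $p_j$, and write $z_{\mathcal A}$ for the mean of $z$ on $\mathcal A$, taken to be zero if $\mathcal A$ is empty.

For a fixed parameter, the set over which node $i$ averages has the law of $\mathcal A$ conditioned on $i\in\mathcal A$. Multiplying by $\pi_i=p_i/P$ and summing over $i$ gives

$$
\langle y,Bz\rangle_\pi=\frac1P\mathbb E\big[|\mathcal A|\,y_{\mathcal A}z_{\mathcal A}\big],\qquad
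\mathbb E\|Wz\|_\pi^2=\frac1P\mathbb E\big[|\mathcal A|\,z_{\mathcal A}^2\big]=\langle z,Bz\rangle_\pi.
$$

Thus $B$ is self-adjoint and positive semidefinite for $\langle\cdot,\cdot\rangle_\pi$. Since $B\mathbf1=\mathbf1$, we have $\pi^\top B=\pi^\top$.

For $j\ne i$, Jensen's inequality gives

$$
B_{ij}=p_j\,\mathbb E\frac1{2+|\mathcal A\setminus\{i,j\}|}\ge\frac{P}{P+2}\,\pi_j.
$$

Consequently,

$$
\langle z,(I-B)z\rangle_\pi=\frac12\sum_{i,j}\pi_iB_{ij}(z_i-z_j)^2\ge\frac P{P+2}V(z).
$$

On centered vectors, the spectrum of $B$ therefore lies in $[0,\rho]$, where $\rho=2/(P+2)\le2/3$. This verifies the first hypothesis of Proposition 7.

Apply Lemma 6 to $(Wz)_i$ as a function of the delivery indicators at node $i$. It gives $\operatorname{Var}(\overline Wz)_i\le\operatorname{Var}(Wz)_i/K$, so we may take $\bar\rho=\rho^2+\rho/K$.

The rows of $W$ are independent, because given the labels they use independent indicators whose law does not depend on the labels. The rows of $\overline W$ are also independent, because row $i$ depends only on deliveries to $i$. We may therefore take $w=\rho/n_{\rm eff}$ and $\bar w=\rho/(Kn_{\rm eff})$.

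This gives $\gamma=\rho^2+\theta\rho$ and $\omega=\theta\rho/n_{\rm eff}$. Since $\rho\le2/P$ and $\theta/P\le2$, Proposition 7 proves the theorem. ∎

**Proof of Theorem 3(a).** Each matrix is an average of permutation matrices, so $w=\bar w=0$. The entries $(Wz)_i$ and $(\overline Wz)_i$ are means of $J$ and $KJ$ entries of $z$, respectively, sampled without replacement. The mean of $s$ such samples has variance $\varphi(s)V(z)$. Apply Proposition 7 with $\rho=\varphi(J)\le1/2$ and $\bar\rho=\varphi(KJ)$. ∎

## B Proofs of Theorem 2 and Theorem 3(b)

**The instance.** Let $m=\lceil1/\mu\rceil$, so that $\mu/2\le1/m\le\mu$. Choose $n+1$ disjoint blocks of $m$ parameters, and let $u_0,\dots,u_n$ be their normalized indicator vectors. Define

$$
a(x)=(\langle u_1,x\rangle,\dots,\langle u_n,x\rangle),\qquad
b_i=\zeta\sqrt{\tfrac n{n-1}}\,\big(e_i-\tfrac1n\mathbf1\big)\in\mathbb R^n.
$$

With $\kappa=2\varepsilon^2/\Delta\le L/16$ and $D^2=2\Delta/\kappa$, set

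$$
f_i(x)=\frac L2\|a(x)\|^2+\langle b_i,a(x)\rangle+\frac\kappa2\big(\langle u_0,x\rangle-D\big)^2,\qquad x^0=0.
$$

The gradient noise is $\xi_i^tu_1$, where the $\xi_i^t$ are independent and uniform on $\{-\sigma,\sigma\}$.

We have $\sum_ib_i=0$ and $\|b_i\|=\zeta$. The Hessian has norm $L$, diagonal entries at most $L/m$, and column norms at most $L/\sqrt m$. Thus Assumptions 1–4 hold.

Let $Y^t$, $\widetilde Y^t$, $\Gamma$ and $\Xi^t$ be the $n\times n$ matrices with rows $a(x_i^t)$, $a(z_i^t)$, $b_i$ and $\xi_i^te_1$. Then

$$
\widetilde Y^t=(1-\eta L)Y^t-\eta(\Gamma+\Xi^t). \tag{7}
$$

Set $Q_t=\mathbb E\|Y^t\|_F^2/n$ and $\bar Q_t=\mathbb E\|a(\bar x^t)\|^2\le Q_t$.

**Lemma 8 (From errors to rounds).** *Suppose that $\eta\le1/L$ and that, for some $\alpha,\beta\ge0$ and all $t\ge0$,*

$$
Q_t+Q_{t+1}\ge\eta^2\alpha,\qquad
\bar Q_{t+1}\ge(1-\eta L)^2\bar Q_t+\eta^2\beta.
$$

*Then $\mathcal E_T\le\varepsilon^2$ implies $T\ge cL\Delta\,(\beta/\varepsilon^4+\sqrt\alpha/\varepsilon^3+1/\varepsilon^2)$.*

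*Proof.* All nodes agree on the block of $u_0$ at all times. At time $t$, this block contributes $4\varepsilon^2(1-\eta\kappa)^{2t}$ to each squared gradient norm. Hence $1\ge4(1-2\eta\kappa T)$, which gives

$$
T\ge\frac{3\Delta}{16\eta\varepsilon^2},\qquad T\ge\eta LT\ge6. \tag{8}
$$

The other blocks give $\varepsilon^2\ge(L^2/T)\sum_{t<T}Q_t$. Summing the first hypothesis over $t\le T-2$ therefore yields $\varepsilon^2\ge L^2\eta^2\alpha/3$.

For $t\ge T/2$, the second hypothesis and (8) give

$$
\bar Q_t\ge\eta^2\beta\,\frac{1-(1-\eta L)^{2t}}{2\eta L}\ge\frac{\eta\beta}{4L}.
$$

There are at least $T/3$ such indices below $T$, so $\varepsilon^2\ge\eta L\beta/12$. Thus $1/\eta\ge cL\max\{1,\sqrt\alpha/\varepsilon,\beta/\varepsilon^2\}$. Substitute this into (8). ∎

**Lemma 9 (One mixing step).** *Let $y$ be a column of $\widetilde Y^t$ and $y^+$ the corresponding column of $Y^{t+1}$. For every fixed matrix $G$ with $n$ columns, with expectations conditional on $Z^t$ and the routing,*

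$$
\mathbb E\|Gy^+\|^2\ge\Big(1-\frac1m\Big)\|G\overline Wy\|^2+\frac1m\mathbb E\|GWy\|^2.
$$

*Proof.* Let $z_{(\iota)}\in\mathbb R^n$ collect parameter $\iota$ over the nodes. With sums over the relevant block,

$$
y=m^{-1/2}\sum_\iota z_{(\iota)},\qquad y^+=m^{-1/2}\sum_\iota W_\iota z_{(\iota)}.
$$

The quadratic form $q(z)=\mathbb E\|G(W-\overline W)z\|^2$ is positive semidefinite, so $q(y)\le\sum_\iota q(z_{(\iota)})$ by Cauchy–Schwarz. Conditional independence gives

$$
\mathbb E\|Gy^+\|^2=\|G\overline Wy\|^2+\frac1m\sum_\iota q(z_{(\iota)})\ge\|G\overline Wy\|^2+\frac{q(y)}m.
$$

Finally, $q(y)=\mathbb E\|GWy\|^2-\|G\overline Wy\|^2$. ∎

**Proof of Theorem 2.** Let $p=J/(n-1)\le1/2$.

*Mean matrix.* By symmetry, $B=\lambda I+(1-\lambda)\mathbf1\mathbf1^\top/n$. Jensen's inequality gives $B_{ii}\ge1/(1+J)$, and hence

$$
\lambda=\frac{nB_{ii}-1}{n-1}\ge\frac{1-p}{1+J}\ge\frac1{4J}.
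$$

By (7), $\mathbb EY^t=-s_t\Gamma$, where $s_0=0$ and $s_{t+1}=\lambda((1-\eta L)s_t+\eta)\ge0$. Convexity of $V$ and independence of the fresh noise now give

$$
\mathbb EV(\widetilde Y^t)\ge\eta^2\zeta^2+\eta^2\sigma^2(1-1/n)\ge\eta^2(\zeta^2+\sigma^2/2). \tag{9}
$$

*Fluctuations.* Fix $y\in\mathbb R^n$ and $i\ne j$. Let $\delta_{ij}$ be the expectation of $(Wy)_i$ given a delivery from $j$, minus its expectation given no delivery from $j$. If $\mathcal A'$ is the averaging set of node $i$ with $j$ removed, then

$$
\delta_{ij}=\mathbb E\,\frac{y_j-y_{\mathcal A'}}{|\mathcal A'|+1}=c_1y_j-c_2y_i-c_3\sum_{l\ne i,j}y_l.
$$

By symmetry, the coefficients do not depend on $i$ or $j$. They satisfy $c_1\ge1/(J+2)$ and $c_3\ge0$. For fixed $i$, the quantity $\delta_{ij}$ is thus $(c_1+c_3)y_j$ plus a term independent of $j$. Therefore,

$$
\frac1n\sum_i\sum_{j\ne i}\delta_{ij}^2
\ge\frac{c_1^2}n\sum_i\min_{s\in\mathbb R}\sum_{j\ne i}(y_j-s)^2
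=c_1^2\,\frac{n(n-2)}{n-1}V(y).
$$

Here we used that the inner minimum equals $nV(y)-\frac n{n-1}(y_i-\bar y)^2$.

The singleton variances in Lemma 6 are $p(1-p)\delta_{ij}^2$. Using $1-p\ge1/2$, $J+2\le3J$ and $n(n-2)/(n-1)^2\ge3/4$, that lemma gives

$$
\frac1n\sum_i\operatorname{Var}(\overline Wy)_i\ge\frac{V(y)}{24JK},\qquad
\frac1n\sum_i\operatorname{Var}(Wy)_i\ge\frac{V(y)}{24J}. \tag{10}
$$

By independence of the rows, the variance of the corresponding network average is $1/n$ times each left-hand side.

*Part (a).* We have $(1-1/m)/K+1/m\ge\max\{1/K,1/m\}\ge\theta/3$. Apply Lemma 9 with $G=I/\sqrt n$ and with $G=\mathbf1^\top/n$. Averaging over the routing, using (10) and summing over columns, we obtain

$$
Q_{t+1}\ge\Big(\frac1{16J^2}+\frac\theta{72J}\Big)\mathbb EV(\widetilde Y^t),
$$

$$
\bar Q_{t+1}\ge(1-\eta L)^2\bar Q_t+\frac{\eta^2\sigma^2}n+\frac\theta{72Jn}\mathbb EV(\widetilde Y^t).
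$$

By (9), Lemma 8 applies with $\alpha=c(\sigma+\zeta)^2(\theta/J+1/J^2)$ and $\beta=(\sigma^2+\theta\zeta^2/(72J))/n$. Since $P\ge J$, this proves (a).

*Part (b).* The upper bound follows from (5) and $\rho\le2/J$. For the lower bound, independence of the rows and (10) give $\mathbb EV(Wz)\ge(1-1/n)V(z)/(24J)$ for every $z$. Sum over the parameters, then use $V(Z^t)\ge V(\widetilde Y^t)$ and (9). ∎

**Proof of Theorem 3(b).** Condition on the entire sequence of matrices. Let $U$ be nonnegative and doubly stochastic, with at most $s$ nonzero entries per row. Each row satisfies $\|U_i\|^2\ge\max\{1/s,1/n\}$, so

$$
\frac1n\mathbb E\|U(\Gamma+\Xi^t)\|_F^2
=\frac1n\sum_i\left[\frac{n\zeta^2}{n-1}\Big(\|U_i\|^2-\frac1n\Big)+\sigma^2\|U_i\|^2\right]
\ge\varphi(s)(\sigma^2+\zeta^2).
$$

Use (7), $\|U\|\le1$ and $\|x+y\|^2\ge\|x\|^2/2-\|y\|^2$ to obtain

$$
\frac1n\mathbb E\|U\widetilde Y^t\|_F^2\ge\tfrac12\eta^2\varphi(s)(\sigma^2+\zeta^2)-Q_t.
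$$

This applies to $\overline W$ with $s=KJ$, and to each of the $K$ matrices with $s=J$. Lemma 9 therefore gives

$$
Q_t+Q_{t+1}\ge\frac{\eta^2(\sigma^2+\zeta^2)}2\left[\Big(1-\frac1m\Big)\varphi(KJ)+\frac{\varphi(J)}m\right]
\ge\frac{\eta^2(\sigma^2+\zeta^2)\gamma_*}6.
$$

The last step holds because the bracket is at least $\max\{\varphi(KJ),\mu\varphi(J)/2\}$.

Mixing preserves the network average, so $\bar Q_{t+1}=(1-\eta L)^2\bar Q_t+\eta^2\sigma^2/n$. Both relations survive averaging over the sequence of matrices, and Lemma 8 completes the proof. ∎

## C Proof of Theorem 4

The proof of Proposition 7 uses Assumption 4 only through (4). It suffices to establish those inequalities for the new mixing errors.

**Part (a).** We use the matrix Chernoff inequality [19]. Suppose that independent positive semidefinite $d\times d$ matrices have norms at most $R$, and that their expected sum has norm at most $b$. Then, for $s\ge eb$, their sum has norm at least $s$ with probability at most $d(eb/s)^{s/R}$.

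The principal submatrix of $M_i$ on fragment $k$ has the same norm as

$$
\sum_\iota\mathbf1\{\iota\text{ has label }k\}\,M_i^{1/2}e_\iota e_\iota^\top M_i^{1/2}.
$$

Apply the inequality with $R=\mu L$, $b=L/K$ and $s=(6/K+\mu\log_2(ndK/\delta))L$. By a union bound, all $nK$ submatrices have norm at most $\theta'L$ with probability at least $1-\delta$.

Every Hessian of $f_i$ can be written as $H=M_i^{1/2}GM_i^{1/2}$ with $\|G\|\le1$. For $h$ supported on one fragment, it follows that

$$
|h^\top Hh|\le\theta'L\|h\|^2,\qquad \|Hh\|^2\le\theta'L^2\|h\|^2.
$$

The proof of Lemma 5 now applies with fragments in place of coordinates and $\theta'$ in place of $\mu$.

The $K$ fragments are mixed by independent copies of $W$. We can therefore use (2) with $B$ in place of $\overline W$, without conditioning on the routing. Proposition 7 applies with $\bar\rho=\rho^2$, $\bar w=0$, and the values of $\rho$ and $w$ from the proof of Theorem 1. It gives $\gamma=\rho^2+\theta'\rho$ and $\omega=\theta'\rho/n_{\rm eff}$, as required.

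**Part (b).** The second-moment estimates in Proposition 7 hold in every orthonormal basis. Condition on $Z^t$ and the routing, but not on the basis $(o_\iota)$. Let $\mathcal U$ be an $n$-dimensional subspace containing $z_1^t,\dots,z_n^t$, with orthogonal projector $\Pi$.

Each error $\nu_i$, and also $\bar\nu$, has the form

$$
\nu=\sum_\iota\langle o_\iota,q_\iota\rangle\,o_\iota,
$$

where the $q_\iota\in\mathcal U$ are independent, identically distributed, mean-zero and independent of the basis. For $\nu_i$, they are $q_\iota=\sum_j(W_\iota-\overline W)_{ij}z_j^t$. Let $\Sigma$ be their covariance, so that $s^2:=\mathbb E\|\nu\|^2=\operatorname{tr}\Sigma$.

Split $\nu$ into $\nu'=\Pi\nu$ and $\nu''=\nu-\nu'$. We have $\mathbb E\nu'=0$. The fourth moments of a uniform unit vector $o$ give

$$
\mathbb E\|\nu'\|^2=d\,\mathbb E\big[(o^\top\Sigma o)(o^\top\Pi o)\big]
=\frac{\operatorname{tr}\Sigma\operatorname{tr}\Pi+2\operatorname{tr}(\Sigma\Pi)}{d+2}
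=\frac{n+2}{d+2}\,s^2.
$$

Applying an orthogonal map that fixes $\mathcal U$ pointwise to the basis applies the same map to $\nu$. Hence, given $\nu'$ and $R=\|\nu''\|$, the vector $\nu''$ is uniform on the sphere of radius $R$ in $\mathcal U^\perp$.

Let $f$ be one of the $f_i$ or $F$. Set $d'=d-n$ and $\mu_0=r/(d'-1)$. The derivative of the spherical mean of $f$ at radius $\varrho$ is $\varrho/d'$ times the ball average of its Laplacian on $\mathcal U^\perp$. This Laplacian is at most $rL$ in absolute value. The spherical mean at radius $R$ thus differs from the value at the center by at most $\mu_0LR^2/2$, for every center.

The Poincaré inequality on this sphere states that $\operatorname{Var}g\le R^2\,\mathbb E\|\nabla g\|^2/(d'-1)$. Since $\|\nabla^2f\|_F^2\le rL^2$, the total variance of $\nabla f$ on the sphere is at most $\mu_0L^2R^2$. The interpolation step of Lemma 5 then proves (4) for spherical noise, with $\mu_0$ in place of $\mu$.

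Apply these bounds at $y+\nu'$, and handle $\nu'$ by $L$-smoothness. This gives

$$
|\mathbb Ef(y+\nu)-f(y)|\le\frac L2\Big(\mu_0+\frac{n+2}{d+2}\Big)s^2,
$$

$$
\mathbb E\|\nabla f(y+\nu)-\nabla f(y)\|^2\le\Big(10\mu_0+2\,\frac{n+2}{d+2}\Big)L^2s^2.
$$

Since $d\ge4n$, we have $\mu_0\le2r/d$. Both inequalities in (4) therefore hold with $\mu=4(r+n)/d$. ∎

## D Discussion on Assumption 4

**Convex losses.** For a convex $L$-smooth $f$, co-coercivity gives

$$
\|\nabla f(x+se_\iota)-\nabla f(x)\|^2\le Ls\,\big(\partial_\iota f(x+se_\iota)-\partial_\iota f(x)\big).
$$

The first inequality of Assumption 4 therefore implies the second.

**Correlated features.** Let $f_i(x)=\mathbb E\,\ell(\langle a,x\rangle,y)$, where the expectation is over the data of node $i$ and the possibly non-convex loss satisfies $|\ell''|\le1$. With $M_i=\mathbb E[aa^\top]$, we have $-M_i\preceq\nabla^2f_i\preceq M_i$. The factorization in Appendix C gives Assumption 4 with

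$$
L=\max_i\|M_i\|,\qquad \mu=\frac1L\max_{i,\iota}(M_i)_{\iota\iota}.
$$

Suppose that each feature has second moment at most one, and that the entries of some $M_i$ average to at least $c_0>0$. Then $L\ge\mathbf1^\top M_i\mathbf1/d\ge c_0d$, so $\mu\le1/(c_0d)$. For such losses, $\theta\le2/K$ for all $K\le c_0d$.
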